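# THE CRITICAL WEALTH IN A FREE–BOUNDARY MODEL OF DURABILITY AND HABIT FORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite horizon consumption and investment problem of Hindy, Huang, and Zhu (1993), in which purchases feed a stock of a durable good and a more slowly decaying standard of living. The felicity is smooth, increasing, and homogeneous of a degree between zero and one, with negative definite Hessian and bounded relative risk aversions. We impose Merton's condition for a finite value and work on an invariant cone of states that contains those generated by past consumption. There we prove that the value function is twice continuously differentiable and that the free boundary is a single, infinitely differentiable critical level of wealth. The unique optimal policy is a possible initial gulp followed by continuous singular consumption at that level. For Cobb–Douglas felicities, the boundary has no cycles when it is measured by the ratio of the marginal utility of wealth to the marginal felicity of the durable. Finally, we show that homogeneity cannot simply be dropped: for some smooth, increasing, strictly concave felicity, a richer agent abstains where a poorer one consumes.

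## 1 Introduction

We analyze the control problem for which Hindy, Huang, and Zhu (1993a), henceforth HH&Z, developed a Markov chain approximation. An agent trades a stock and a bond and makes irreversible purchases. Each purchase raises a stock of the durable good $z$, which decays at rate $\beta$, and a standard of living $y$, which decays at rate $\lambda<\beta$. The companion paper, Hindy, Huang, and Zhu (1993b), describes the computed solution by the wealth required to start consuming, and reports that this wealth is cyclical in $y$ and $z$.

HH&Z leave three questions open: whether an optimal policy exists, whether the value function is smooth, and whether the free boundary is regular. Their theorem 5 assumes existence, and their theorem 6 assumes smoothness as well. The description in the companion paper raises a fourth question. For given $y$ and $z$, is there in fact a single level of wealth above which the agent consumes and below which he abstains?

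With one stock, the problem can be solved explicitly; see Hindy and Huang (1993) and Bank and Riedel (2001). With two stocks, the direction of the control does not commute with the drift. The marginal gain from consuming then solves an obstacle problem whose source contains another derivative of the unknown value function. This feature appears in Chiarolla and Haussmann (2000) and in Federico, Ferrari, and Schuhmann (2020). The latter obtain continuous monotone boundaries under a sign condition on the mixed derivative of the running cost. Dianetti and Ferrari (2023) use related sign conditions to characterize optimal controls as reflections. Chen and Qian (2026) obtain twice continuous differentiability from concavity when the operator is uniformly elliptic. Our operator is degenerate. Moreover, the relevant mixed derivative, $\lambda u_{yy}+\beta u_{yz}$, changes sign even for Cobb–Douglas felicities.

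We answer all four questions affirmatively for the homogeneous felicities of Assumption H in section 2, on the cone $\beta y>\lambda z$. No further restriction is placed on the rates $\lambda<\beta$, on the size of the risk premium, or on the sign of $u_{yz}$. The main idea is the comparison principle of section 3. We compare an agent with another whose stocks have been scaled up. Wherever the expected ordering of their marginal gains might fail, concavity gives the unknown part of the source the sign that the maximum principle requires.

In section 4, this comparison yields a Lipschitz boundary, which we then show to be smooth. Differentiating in the direction of the control and looking for a cone of monotone directions follows Soner and Shreve (1991). The last step is a bootstrap of the kind used by Schaeffer (1976).

Section 5 contains the solution of the control problem, theorem 3. It also contains a result on the reported cycles. For Cobb–Douglas felicities, the marginal utility of wealth at the boundary, divided by $u_z$, is strictly decreasing in $y/z$ on the cone. We do not determine the number of turning points of the critical wealth itself. In section 6, we show that the answer to the fourth question is negative under the general hypotheses of HH&Z.

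## 2 Statement of the Control Problem

### 2.1 Financial Market

The interest rate is a constant $r\ge0$. The stock has constant expected return $\mu>r$ and volatility $\sigma>0$. It is driven by a Brownian motion $B$, whose augmented filtration is the agent's information. Put

$$\theta=\frac{\mu-r}{\sigma},\qquad \psi_t=\exp\{-rt-\theta B_t-\tfrac12\theta^2t\}.$$

### 2.2 Admissible Controls

A plan $C$ is an adapted, nondecreasing, right–continuous process with $C_{0-}=0$. If the fraction $A$ of wealth is held in the stock, wealth after consumption satisfies

$$dW_t=W_t[r+A_t(\mu-r)]\,dt+\sigma A_tW_t\,dB_t-dC_t,\qquad W_{0-}=W.$$

A policy is admissible if wealth stays nonnegative. By the martingale method of Cox and Huang (1989), a plan can be financed from $W$ if and only if its cost

$$\pi(C)=E\int_{[0,\infty)}\psi_t\,dC_t$$

is at most $W$. HH&Z also require $E[C_t]$ to grow at most polynomially. We do not impose this, and we return to it after theorem 3.

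### 2.3 Objective Functional

Let $\delta>0$, $0<\lambda<\beta$, and $\kappa=\beta-\lambda$. We measure the stocks by $x=(x_1,x_2)=(y/\lambda,z/\beta)\in(0,\infty)^2$ and regard the felicity $u$ as a function of $x$ when convenient. With $(\lambda_1,\lambda_2)=(\lambda,\beta)$,

$$X^i_t=e^{-\lambda_it}x_i+Y^i_t,\qquad Y^i_t=\int_{[0,t]}e^{-\lambda_i(t-t')}\,dC_{t'}.$$

Consumption moves $x$ in the direction $\mathbf 1=(1,1)$. Subscripts on functions denote derivatives, and $D=\partial_1+\partial_2=\lambda\partial_y+\beta\partial_z$. The letter $K$ denotes constants that may change from line to line. Lifetime utility and the value function are

$$U(x,C)=E\int_0^\infty e^{-\delta t}u(X_t)\,dt,\qquad J(W,x)=\sup_{\pi(C)\le W}U(x,C).$$

Bellman's equation is

$$\max\Big\{\max_A\big[u+W(r+A(\mu-r))J_W+\tfrac12\sigma^2A^2W^2J_{WW}\big]-\lambda yJ_y-\beta zJ_z-\delta J,\ \ DJ-J_W\Big\}=0. \tag{1}$$

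We take $u$ nonnegative and $C^\infty$ on the open quadrant, with strictly positive first derivatives and negative definite Hessian. Sections 3.2 to 5 use the following assumption.

**Assumption H.** *The felicity is homogeneous of degree $\alpha\in(0,1)$, the ratios $yu_{yy}/u_y$ and $zu_{zz}/u_z$ are bounded, and*

$$\delta>\alpha r+\frac{\alpha\theta^2}{2(1-\alpha)}. \tag{2}$$

Examples are $y^az^b$ with $a,b>0$ and $a+b<1$, and $(c_1y^q+c_2z^q)^{\alpha/q}$ with $c_1,c_2>0$ and $0\ne q<1$. Inequality (2) is Merton's condition, and it replaces the linear growth condition of HH&Z. Euler's identities give

$$|x_ju_{ij}|\le Ku_i,\qquad x_iu_i\le\alpha u. \tag{3}$$

Section 6 uses a different assumption.

**Assumption B.** *The felicity and its first and second derivatives are bounded.*

Our positive results concern the cone

$$\mathcal K=\{x_1>x_2>0\}=\{\beta y>\lambda z>0\}.$$

Since $Y^1\ge Y^2$, no plan leaves $\mathcal K$. From any other state, every plan is in $\mathcal K$ at all times after $\kappa^{-1}\log(x_2/x_1)$. Stocks accumulated from past consumption also lie in $\mathcal K$.

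## 3 Analysis of the Dual Value Function

### 3.1 The Dual Problem

For $p>0$, let $P_t=pe^{\delta t}\psi_t$ and

$$V(p,x)=\sup_{\pi(C)<\infty}\{U(x,C)-p\,\pi(C)\}. \tag{4}$$

The uncontrolled process is $(P_t,e^{-\lambda t}x_1,e^{-\beta t}x_2)$. We will work with the *marginal gain* $g$ and its *source* $f$:

$$g=DV-p,\qquad f=Du+\kappa V_1-(r+\beta)p.$$

The existence argument and the first order condition below follow Bank and Riedel (2001).

**Proposition 1** *Suppose that Assumption H or Assumption B holds.*

*(i) Problem (4) has a unique maximizer. The function $V$ is continuous, convex in $p$, and concave in $x$.*

*(ii) The gradient $\nabla_xV$ exists, is continuous, and is locally Lipschitz in $x$. Along the optimal path,*

$$V_i(p,x)=E\int_0^\infty e^{-(\delta+\lambda_i)t}u_i(X_t)\,dt>0. \tag{5}$$

*Moreover $-p<g\le0$, and $g$ is nonincreasing in the direction $\mathbf 1$.*

*(iii) The optimal measure $dC$ is carried by $\{t:g(P_t,X_t)=0\}$. There is no consumption before the uncontrolled process first reaches $\{g=0\}$. Along the optimal path, the process*

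$$e^{-(\delta+\beta)t}g(P_t,X_t)+\int_0^te^{-(\delta+\beta)t'}f(P_{t'},X_{t'})\,dt'$$

*is a local martingale.*

*Proof.* (i) By Fubini's theorem,

$$\pi(C)=(r+\lambda_i)\,E\int_0^\infty\psi_tY^i_t\,dt. \tag{6}$$

Under Assumption H, Hölder's inequality gives, for every measurable set $S$ of pairs $(\omega,t)$,

$$E\int 1_S\,e^{-\delta t}|Y_t|^\alpha dt\le K\pi(C)^\alpha\Big(E\int 1_S\,(e^{-\delta t}\psi_t^{-\alpha})^{1/(1-\alpha)}dt\Big)^{1-\alpha}.$$

The last integrand is integrable by (2). Since $u(x)\le K|x|^\alpha$, we obtain

$$U(x,C)\le K(|x|^\alpha+\pi(C)^\alpha), \tag{7}$$

and the felicities of plans with bounded cost are uniformly integrable for $e^{-\delta t}dt\,d\mathrm P$. Under Assumption B they are bounded. In either case, $V$ is finite and a maximizing sequence $C^n$ has bounded cost.

Any sequence of nonnegative random variables has forward convex combinations that converge almost surely; see Delbaen and Schachermayer (1994, lemma A1.1). We may therefore assume that $C^n_t$ converges for each rational $t$. The limits are finite because $E[\psi_tC^n_t]\le\pi(C^n)$. Let $C$ be their right–continuous regularization. Then $X^n\to X$ almost everywhere, the utilities converge, and $\pi(C)\le\liminf\pi(C^n)$ by (6) and Fatou's lemma. Thus $C$ is optimal.

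Strict concavity gives uniqueness. Convexity in $p$ and concavity in $x$ follow from (4), and a finite convex–concave function on a product of open convex sets is continuous.

(ii) Fix the plan $C$ that is optimal at $(p,x)$. Under Assumption H, (3) and $X^i_t\ge e^{-\lambda_it}x_i$ give

$$e^{-(\lambda_i+\lambda_j)t}|u_{ij}(X_t)|\le Ku(X_t)/(x_ix_j).$$

Hence $U(\cdot,C)$ has bounded second derivatives near $x$, and (7) makes the bound locally uniform in $(p,x)$. The same is clear under Assumption B. The concave function $V(p,\cdot)$ is therefore touched from below at every point by a paraboloid of locally bounded opening, whose gradient at that point is (5). This proves (5) and the Lipschitz property. Joint continuity of the gradient follows from concavity and the continuity of $V$.

Finally, $V(p,x)\ge V(p,x+c\mathbf 1)-pc$ for $c\ge0$, so $g\le0$. The monotonicity of $g$ follows from concavity.

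(iii) For every bounded stopping time $\tau$ and every plan,

$$V(p,x)\ge E\Big[\int_0^\tau e^{-\delta t}u(X_t)\,dt-\int_{[0,\tau]}e^{-\delta t}P_t\,dC_t+e^{-\delta\tau}V(P_\tau,X_\tau)\Big]. \tag{8}$$

To see this, continue after $\tau$ with plans that are nearly optimal on the cells of a countable partition of the state space. Such plans exist because $V$ and the payoff of each fixed plan are continuous. For the optimal plan, conditioning at $\tau$ gives the reverse inequality. Equality therefore holds, and the continuation of the optimal plan is optimal from $(P_\tau,X_\tau)$.

It follows that (5) holds conditionally at every bounded stopping time. Thus $V_i(P_t,X_t)$ has drift $(\delta+\lambda_i)V_i-u_i$. Since $P$ has drift $(\delta-r)P$, the drift of $g$ is $(\delta+\beta)g-f$. This is the last assertion.

Now differentiate the payoff of $(1+\varepsilon)C$ at $\varepsilon=0$; concavity justifies differentiation under the integral. Fubini's theorem and the conditional form of (5) give

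$$E\int_{[0,\infty)}e^{-\delta t}g(P_t,X_t)\,dC_t=0.$$

Since $g\le0$, this is the first assertion.

Suppose that consumption begins at a time when the uncontrolled process is in $\{g<0\}$. A jump cannot raise $g$, so by right–continuity $g(P_t,X_t)<0$ on an interval starting at that time. This contradicts the first assertion. ∎

### 3.2 The Equation for the Marginal Gain

We assume H from here through section 5. Say that $F(p,x)$ has *degree* $d$ if $F(k^{\alpha-1}p,kx)=k^dF(p,x)$ for all $k>0$. Scaling the plans shows that $V$ has degree $\alpha$, so $g$ and $f$ have degree $\alpha-1$. In particular, $V$ has locally bounded second derivatives in all its variables.

A function with a degree is determined by its restriction to $p=1$. There we write $v=V(1,\cdot)$ and use the coordinates

$$\rho=\log x_2,\qquad s=\log(x_1/x_2).$$

Thus $\partial_\rho=x\cdot\nabla$, $\partial_s=x_1\partial_1$, and $\mathcal K=\{s>0\}$. Let

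$$L=\tfrac12\theta^2p^2\partial_p^2+(\delta-r)p\,\partial_p-\lambda x_1\partial_1-\beta x_2\partial_2-\delta.$$

On functions of degree $d$, we have $p\,\partial_p=(\partial_\rho-d)/(1-\alpha)$. Hence $L$, less any constant, acts on them as

$$\kappa\,\partial_s+\nu\,\partial_\rho^2+b_0\,\partial_\rho+c_0,\qquad \nu=\frac{\theta^2}{2(1-\alpha)^2},$$

for some constants $b_0$ and $c_0$. We call this a *heat operator*; its time variable is $-s$. Since $\partial_iL=(L-\lambda_i)\partial_i$ and $Lp=-rp$,

$$D(LV+u)=(L-\beta)g+f \tag{9}$$

in the sense of distributions. Let $N=\{g<0\}$ be the region of abstinence, and put $H=-(LV+u)$.

**Lemma 1** *We have $H\ge0$ almost everywhere. In $N$, the function $V$ is $C^\infty$ and $H=0$. The derivative $g_{\rho\rho}$ is locally bounded, and*

$$(L-\beta)g+f=f\,1_{\{g=0\}}\ge0\quad\text{almost everywhere.} \tag{10}$$

*Proof.* In logarithmic variables, the uncontrolled dynamics are translation invariant. We may therefore mollify (8), with $C=0$, in these variables and apply Itô's formula. This gives $H\ge0$. By proposition 1(iii), the same argument gives $H=0$ in $N$. Solutions of a heat equation with smooth right–hand side are smooth, so $V$ is smooth in $N$.

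Take $p=1$ and write $x=(w+c,c)$. On the line with a given $w$, the set $\{g=0\}$ is either empty or of the form $\{c\le c^*(w)\}$. Here $c^*(w)<\infty$, because $V$ grows sublinearly in $x$ by (7).

For rational $\bar c$, the function $v$ coincides on the set $\{c\le\bar c\le c^*(w)\}$ with $v(w+\bar c,\bar c)+c-\bar c$. The derivatives of these two functions, up to order two, agree almost everywhere on that set. Substitution in $L$ then shows that, for almost every $w$, the function $H$ agrees almost everywhere on $\{c<c^*(w)\}$ with a smooth function of $c$ whose derivative is $-f$. Since $H=0$ for $c>c^*(w)$, (9) gives

$$(L-\beta)g+f=f\,1_{\{g=0\}}+j.$$

Here $j=H(w,c^*(w)-)\,dw$ is a nonnegative measure carried by the graph of $c^*$.

Since $g$ is locally Lipschitz, it follows that locally $g_{\rho\rho}\ge-K$ everywhere and $g_{\rho\rho}\le K$ in $N$. A parabola in $\rho$ that touches $g$ from below at a zero of $g$ has a local maximum there, so its second derivative is nonpositive. Thus no parabola with second derivative greater than $K$ touches $g$ from below, and $g-K\rho^2/2$ is concave in $\rho$. Hence $g_{\rho\rho}$ is locally bounded. The measure $j$ then has a density and is carried by a null set, so $j=0$.

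On almost every line that meets $\{g=0\}$, the nonnegative function $H$ therefore vanishes at $c^*(w)$. This forces $f\ge0$ at that point. For $c\le c^*(w)$, the concave function $v$ is affine along the line, so $\nabla v$ is constant there. Since $Du$ is strictly decreasing along the line, $f>0$ for $c<c^*(w)$. ∎

### 3.3 Comparison of Marginal Gains

The source $f$ contains $V_1$, whose monotonicity we do not know. The next proof needs it only at points where the conclusion fails, and at those points concavity supplies it.

**Theorem 1 (Comparison Principle)** *Let $k_1,k_2\ge1$ and $s_0\ge0$, and write $\hat x=(k_1x_1,k_2x_2)$. Suppose that on the cone $\{s>s_0\}$,*

$$(k_1-1)x_1>(k_2-1)x_2\qquad\text{and}\qquad Du(\hat x)\le Du(x).$$

*Then $g(p,\hat x)\le g(p,x)$ on that cone, for every $p>0$.*

*Proof.* Put $\Delta(p,x)=g(p,\hat x)-g(p,x)$ and $\zeta=\hat x-x$, so that $\zeta_1>\zeta_2\ge0$. Concavity gives

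$$0\ge\zeta\cdot[\nabla_xV(p,\hat x)-\nabla_xV(p,x)]=(\zeta_1-\zeta_2)[V_1(p,\hat x)-V_1(p,x)]+\zeta_2\,\Delta(p,x).$$

Consider a point of the cone at which $\Delta>0$. The last inequality gives $V_1(p,\hat x)\le V_1(p,x)$, and hence $f(p,\hat x)\le f(p,x)$. Also $g(p,x)<g(p,\hat x)\le0$, so $(p,x)\in N$. The map $x\mapsto\hat x$ commutes with $L$. By (10), therefore,

$$(L-\beta)\Delta\ge f(p,x)-f(p,\hat x)\ge0$$

almost everywhere on the part of the cone where $\Delta>0$.

Start the uncontrolled process at such a point, and let $\tau$ be the first time that $\Delta=0$. The process stays in the cone. After reduction to $p=1$, its coordinate $s$ grows linearly and its coordinate $\rho$ is a nondegenerate Brownian motion with drift. Itô's formula holds for such a process and for functions with locally bounded derivatives $\partial_s$, $\partial_\rho$, and $\partial_\rho^2$; see Krylov (1980, §2.10). Using $|\Delta|\le p$ to remove the localization, we obtain

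$$\Delta(p,x)\le E\big[e^{-(\delta+\beta)t}\Delta(P_t,X_t)\,1_{\{\tau>t\}}\big]\le pe^{-(r+\beta)t}.$$

Letting $t\to\infty$ gives a contradiction. ∎

## 4 The Free Boundary

Throughout this section $p=1$ and $x\in\mathcal K$.

### 4.1 The Boundary Is a Graph

**Lemma 2** *There is a locally Lipschitz function $\gamma:(0,\infty)\to\mathbb R$ such that $g=0$ if and only if $\rho\le\gamma(s)$. Put $\xi=\rho-\gamma(s)$ and $\Gamma=\{\xi=0\}$. In $N$, near each point of $\Gamma$,*

$$|\nabla g|\le-Kg_\rho,\qquad |g_\rho|\le K\xi. \tag{11}$$

*Proof.* Fix $s_0>0$. We have $\partial_\rho\log Du=\alpha-1<0$, and $\partial_s\log Du$ is bounded by (3). Choose $\eta_0>0$ so small that $(1-\eta_0)e^{s_0}>1$ and that $Du$ decreases in every direction $\partial_\rho+\eta\,\partial_s$ with $|\eta|\le\eta_0$. For small $t>0$, theorem 1 applies with $k_1=e^{(1+\eta)t}$ and $k_2=e^t$. Thus $g$ is nonincreasing in all these directions on $\{s>s_0\}$.

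Let $\gamma(s)=\sup\{\rho:g(\rho,s)=0\}$. The monotonicity shows that $g=0$ exactly when $\rho\le\gamma(s)$, and that

$$\gamma(s')\ge\gamma(s)-|s-s'|/\eta_0\qquad\text{for }s,s'>s_0.$$

Hence $\gamma$ is locally Lipschitz unless it is identically $+\infty$ or identically $-\infty$. In the first case, $v$ would grow linearly in the direction $\mathbf 1$, contrary to (7). In the second case, proposition 1(iii) would make $C=0$ optimal on $\mathcal K$ for every $p$. Then $DV$ would not depend on $p$, contrary to $0<DV\le p$.

The monotonicity also gives $\eta_0|g_s|\le-g_\rho$, which is the first inequality in (11). The second follows from the bound on $g_{\rho\rho}$. ∎

In the coordinates $(\xi,s)$, a heat operator becomes

$$\kappa\,\partial_s+\nu\,\partial_\xi^2+(b_0-\kappa\gamma'(s))\,\partial_\xi+c_0, \tag{12}$$

and its coefficients are locally bounded. We need the following form of Hopf's lemma.

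**Lemma 3** *Let $\chi\ge0$ be smooth in $N$ and continuous up to $\Gamma$. Suppose that a heat operator applied to $\chi$ is bounded above by a negative constant near the point of $\Gamma$ with $s=s_1$. Then $\liminf_{\xi\downarrow0}\chi(\xi,s_1)/\xi>0$.*

*Proof.* Consider a small box $0<\xi<\xi_0$, $|s-s_1|<\xi_0$. The function $\phi=\varepsilon[\xi(\xi_0-\xi)-(s-s_1)^2]$ is nonpositive on its boundary. For small $\varepsilon>0$, the difference $\chi-\phi$ is a supersolution for (12). The maximum principle gives $\chi\ge\phi$. ∎

### 4.2 Smoothness of the Boundary

We use two standard boundary estimates; see Ladyzenskaja, Solonnikov, and Ural'ceva (1968, chapter IV, §§5, 9, and 10, and lemma II.3.3). Let (12) applied to $\phi$ equal $F$ for $\xi>0$, and let $\phi$ be continuous up to $\xi=0$ with trace $\phi_0(s)$. The following statements hold locally.

(a) If $\gamma'$ and $F$ are bounded and $\phi_0$ is Lipschitz, then $\phi\in W^{2,1}_q$ up to the boundary for every finite $q$. In particular, $\phi_\xi$ is continuous up to the boundary and its trace is $C^{1/4}$.

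(b) Let $\ell>1$, with $2\ell$ not an integer. If $\gamma$ and $\phi_0$ are $C^\ell$ and $F\in C^{2\ell-2,\ell-1}$, then $\phi\in C^{2\ell,\ell}$ up to the boundary. In particular, the trace of $\phi_\xi$ is $C^{\ell-1/2}$.

**Theorem 2 (Regularity)** *The function $\gamma$ is $C^\infty$. The function $v$ is $C^2$ on $\mathcal K$, and it is $C^\infty$ up to $\Gamma$ from each side. On $\Gamma$ we have $D\xi>0$, and the limit of $g_{\rho\rho}$ from $N$ is strictly negative.*

*Proof.* We proceed in four steps.

*Step 1: the Hessian on $\Gamma$.* In $N$, the Hessian $\nabla^2v$ satisfies $(\nabla^2v)\mathbf 1=\nabla g$. The equation $LV+u=0$ expresses $x^{\mathsf T}(\nabla^2v)x$ as a smooth function of $(x,v,\nabla v)$. Since $x$ and $\mathbf 1$ are linearly independent in $\mathcal K$, these quantities determine $\nabla^2v$. By (11), the Hessian extends continuously from $N$ to $\Gamma$, where it equals a smooth function $\mathcal H(x,v,\nabla v)$.

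Passing to the limit from the curves $\{\xi=\varepsilon\}$, we find that along $\Gamma$

$$dv=\nabla v\cdot dx,\qquad d(\nabla v)=\mathcal H(x,v,\nabla v)\,dx.$$

These are ordinary differential equations in $s$. They show that the traces of $v$, $\nabla v$, and $\nabla^2v$ are Lipschitz, and that they are $C^\ell$ whenever $\gamma$ is $C^\ell$ with $\ell>1$.

*Step 2: nondegeneracy.* Let $\phi$ be any derivative of $v$ in $(\rho,s)$ of order at most two. In $N$ it solves a heat equation whose right–hand side is a smooth function of $(\rho,s)$. By step 1 and (a), $\phi_\rho$ is continuous up to $\Gamma$, with a $C^{1/4}$ trace. Since

$$g=e^{-\rho}[v_\rho+(e^{-s}-1)v_s]-1,$$

the same holds for $g_{\rho\rho}$ and $g_{\rho s}$.

Let $\chi=-Dg$, which is nonnegative by concavity. Applying $D$ to (10) in $N$ gives

$$(L-2\beta)\chi=D^2u+2\kappa g_1.$$

By (11), the right–hand side is bounded above by a negative constant near any given point of $\Gamma$. Lemma 3 gives $\chi_\rho>0$ on $\Gamma$. The first inequality in (11) then gives $g_{\rho\rho}<0$ on $\Gamma$.

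*Step 3: the bootstrap.* Near $\Gamma$, the level curves $\{g_\rho=-\varepsilon\}$ are graphs over $s$ with slope $-g_{\rho s}/g_{\rho\rho}$. They converge to $\Gamma$ as $\varepsilon\downarrow0$, so

$$\gamma'=-g_{\rho s}/g_{\rho\rho}\quad\text{on }\Gamma. \tag{13}$$

Thus $\gamma\in C^{5/4}$. Suppose that $\gamma\in C^\ell$ for some $\ell\in\{5/4,7/4,9/4,\dots\}$. By step 1 and (b), the traces of $g_{\rho\rho}$ and $g_{\rho s}$ are $C^{\ell-1/2}$. By (13), $\gamma\in C^{\ell+1/2}$. Hence $\gamma$ is $C^\infty$, and so is $v$ up to $\Gamma$ from $N$.

Since $\nabla g$ vanishes on $\Gamma$, the Hessian of $g$ there, taken from $N$, is $g_{\rho\rho}\,\nabla\xi\,\nabla\xi^{\mathsf T}$. Therefore, for every smooth vector field $\zeta$,

$$\partial_\rho(-\zeta\cdot\nabla g)=-g_{\rho\rho}\,(\zeta\cdot\nabla\xi)\quad\text{on }\Gamma. \tag{14}$$

Taking $\zeta=\mathbf 1$ and using step 2, we obtain $D\xi>0$.

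*Step 4: the consumption region.* Let $\xi(x)\le0$. The line through $x$ in the direction $\mathbf 1$ meets $\Gamma$ at a point $\Pi(x)$. Because $D\xi>0$ on $\Gamma$, this point is unique and depends smoothly on $x$. We have $\nabla v(x)=\nabla v(\Pi(x))$, so $v$ is smooth up to $\Gamma$ from this side also.

At a point of $\Gamma$, the two one–sided Hessians annihilate $\mathbf 1$ and agree on the tangent to $\Gamma$. These two vectors are independent, so the Hessians coincide. ∎

## 5 Solution of the Control Problem

### 5.1 The Critical Wealth and the Optimal Policy

By homogeneity and lemma 2, for $x\in\mathcal K$,

$$g(p,x)=0\quad\text{if and only if}\quad p\le p^*(x)\equiv\big(e^{\gamma(s)}/x_2\big)^{1-\alpha}. \tag{15}$$

We now write $\Gamma$ for the surface $\{p=p^*(x)\}$ and put $\xi=(1-\alpha)^{-1}\log(p/p^*(x))$. At $p=1$, this agrees with the earlier notation.

**Theorem 3 (Critical Wealth)** *Suppose that Assumption H holds. There is a strictly positive $C^\infty$ function $W^*(y,z)$ on $\mathcal K$, homogeneous of degree one, with the following properties on $(0,\infty)\times\mathcal K$.*

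*(i) The value function $J$ is $C^2$, with $J_W>0$ and $J_{WW}<0$, and it solves (1) at every point. The second term in (1) is strictly negative exactly when $W<W^*$. The first is strictly negative exactly when $W>W^*$.*

*(ii) There is a unique optimal policy. It begins with a gulp if and only if $W>W^*(y,z)$. The size $c$ of the gulp solves*

$$W-c=W^*(y+\lambda c,\,z+\beta c)$$

*and is strictly increasing in $W$.*

*(iii) After time zero, the optimal plan is continuous, keeps $0<W_t\le W^*(y_t,z_t)$, and increases only when $W_t=W^*(y_t,z_t)$. Almost surely these times have Lebesgue measure zero, so consumption is singular. The optimal investment is*

$$A^*=-\frac{\mu-r}{\sigma^2}\,\frac{J_W}{WJ_{WW}}.$$

*Proof.* We first show that $V_{pp}>0$. The function $\Theta=p^2V_{pp}$ is continuous and nonnegative, and $L\Theta=0$ in $N$. On $\Gamma$, the derivative $D\Theta=p^2g_{pp}$, taken from $N$, is strictly negative by theorem 2. Since $\mathbf 1$ points into $N$, this forces $\Theta>0$ on $\Gamma$. In the consumption region $D\Theta=0$, so $\Theta>0$ there too. If $\Theta$ vanished at a point of $N$, the strong maximum principle would make it vanish at all points of $N$ with the same $s$, and hence at a point of $\Gamma$. Thus $\Theta>0$ everywhere.

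By the envelope theorem, $-V_p(p,x)$ is the cost of the maximizer in (4). The function $V(\cdot,x)$ is convex, decreasing, and nonnegative. It tends to infinity as $p\downarrow0$, because large gulps yield unbounded utility. Hence $-V_p$ decreases from $\infty$ to $0$, and for each $W>0$ there is exactly one $p$ with $W=-V_p(p,x)$.

For this $p$, every affordable plan satisfies $U(x,C)\le V(p,x)+pW$. Equality holds exactly for the maximizer in (4). That plan is therefore the unique optimal one, and

$$J=V+pW,\qquad J_W=p,\qquad \nabla_xJ=\nabla_xV,\qquad J_{WW}=-1/V_{pp}.$$

By the implicit function theorem, $p$ is a $C^1$ function of $(W,x)$, so $J$ is $C^2$. Define

$$W^*(x)=-V_p(p^*(x),x).$$

This function is positive, smooth, and homogeneous of degree one.

(i) Under the identities above, the two terms of (1) are $-H$ and $g$. By (15), $g<0$ exactly when $W<W^*$. We have $H=0$ on $N\cup\Gamma$. In the consumption region, $DH=-f$. There $f\ge0$ by (10) and continuity, and $f$ is strictly decreasing in the direction $\mathbf 1$. Hence $H>0$ when $W>W^*$.

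(ii) and (iii) Apply Itô's formula to $e^{-\delta t}V(P_t,X_t)$ along the optimal path, up to a bounded localizing time $\tau$. Comparing with the equality in (8), and using $DV\le p$, we obtain

$$E\int_0^\tau e^{-\delta t}H(P_t,X_t)\,dt\le0.$$

By (i) and right–continuity, $(P_t,X_t)\in N\cup\Gamma$ for all $t\ge0$. By proposition 1(iii), consumption occurs only on $\Gamma$.

A jump must therefore end on $\Gamma$, and by step 4 above it must start in $\{\xi<0\}$. This is impossible at a positive time. At time zero there is a jump exactly when $\xi<0$, that is, when $W>W^*$. During the jump $p$ is constant and $-V_p$ falls by $c$, which gives the equation in (ii).

On $\Gamma$ we have $D(-V_p)=-1$. Also $Dp^*<0$, because $D\xi>0$. Hence

$$1+DW^*=-V_{pp}\,Dp^*>0.$$

The equation for $c$ thus has a unique solution, and $dc/dW=1/(1+DW^*)>0$.

The process $\xi(P_t,X_t)$ is a continuous semimartingale with quadratic variation $2\nu t$. By the occupation times formula, it spends no time at zero.

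Finally, put $W_t=-V_p(P_t,X_t)>0$. The function $V_p$ is smooth on $N\cup\Gamma$. Itô's formula, the derivative of $LV+u=0$ in $p$, and the relation $D(-V_p)=-1$ on $\Gamma$ give

$$dW_t=rW_t\,dt+\theta P_tV_{pp}\,(\theta\,dt+dB_t)-dC_t.$$

Thus $A^*$ finances the plan. Because the budget binds, any admissible wealth process financing this plan equals the conditional cost of the remaining consumption. The investment policy is therefore unique as well. ∎

The optimal policy also meets the polynomial growth requirement of HH&Z when

$$\delta\ge r+\frac{(2-\alpha)\theta^2}{2(1-\alpha)}. \tag{16}$$

Indeed, $f\ge0$ and $V_1\le p$ give $Du\ge(r+\lambda)p$ on $\Gamma$. In $\mathcal K$ we have $x_2Du\le\alpha u\le Kx_1^\alpha$. Hence $X^2_t\le K(x_1+C_t)^\alpha/P_t$ at times of consumption. Since $C_t\le(1+\beta t)\sup_{t'\le t}X^2_{t'}$, it follows that

$$C_t\le K(1+t)^{1/(1-\alpha)}\Big(1+\sup_{t'\le t}P_{t'}^{-1/(1-\alpha)}\Big).$$

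Under (16), $P^{-1/(1-\alpha)}$ is a geometric Brownian motion with nonpositive drift. By Doob's $L\log L$ inequality, the expected supremum is at most $K(1+t)$.

### 5.2 Monotonicity of the Boundary

The function $p^*(y,z)=J_W(W^*(y,z),y,z)$ is the marginal utility of wealth at which consumption starts. In the one–stock model with power felicity, $p^*/u_z$ is constant. The variation of this ratio therefore measures the effect of the standard of living on the boundary.

**Theorem 4** *Suppose that Assumption H holds and that, for some $a\ge0$, $y\,\partial_y(Du)<a\,Du$ on $\mathcal K$. Then $y\,p^*_y<a\,p^*$ on $\mathcal K$.*

*In particular, let $u=y^az^b$ with $a,b>0$ and $\alpha=a+b<1$, and assume (2). Then $p^*/u_z$ depends only on $y/z$, and its derivative is strictly negative for all $y/z>\lambda/\beta$.*

*Proof.* Consider the vector field

$$\zeta=\big((a+1-\alpha)x_1,\ ax_2\big),\qquad \zeta\cdot\nabla=a\,\partial_\rho+(1-\alpha)\,\partial_s.$$

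Its forward flow preserves $\mathcal K$. There $\zeta_1>\zeta_2$ and

$$\zeta\cdot\nabla Du=(1-\alpha)\,[\,y\,\partial_y(Du)-a\,Du\,]<0.$$

Theorem 1, with $s_0=0$, $k_1=e^{(a+1-\alpha)t}$, and $k_2=e^{at}$, shows that $\chi=-\zeta\cdot\nabla g\ge0$. The field commutes with $L$, so in $N$

$$(L-\beta)\chi=\zeta\cdot\nabla Du+\kappa\,\zeta\cdot\nabla V_1.$$

On $\Gamma$ we have $V_{12}=-V_{11}$, and hence $\zeta\cdot\nabla V_1=(\zeta_1-\zeta_2)V_{11}\le0$. Lemma 3 therefore applies to $\chi$. By (14),

$$\zeta\cdot\nabla\xi=a-(1-\alpha)\gamma'(s)>0.$$

By (15), $(1-\alpha)\gamma'=y\,p^*_y/p^*$. This proves the first claim.

For the Cobb–Douglas felicity, $y\,\partial_y(Du)=a\,Du-\lambda u_y$, so the hypothesis holds. Both $p^*$ and $u_z$ are homogeneous of degree $\alpha-1$, and the elasticity of $u_z$ in $y$ equals $a$. The second claim follows. ∎

## 6 Failure of the Critical Wealth Without Homogeneity

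HH&Z assume that the felicity is nonnegative, bounded by $K(y+z)$, and strictly increasing, concave, and differentiable in each argument. We now show that these conditions do not produce a critical wealth, even inside $\mathcal K$.

In the example, a purchase postpones the date at which the standard of living becomes the scarce stock. The purchase is best made a fixed time before that date. The poorer agent can afford only a short postponement and must buy at once. The richer agent aims at a later date, so he waits.

**Theorem 5** *Let $r\ge0$ and $0<\lambda<\beta$, and let $\delta>r$ be sufficiently close to $r$. There exist a Sharpe ratio $\theta>0$, a felicity $u$, a state $(y,z)\in\mathcal K$, and wealth levels $0<W'<W''$ with the following properties.*

*(i) The felicity is smooth, bounded, and strictly increasing. It has negative definite Hessian, $u_{yz}>0$, and $0\le u\le K(y+z)$.*

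*(ii) The unique optimal plan from $W'$ begins with a gulp. The unique optimal plan from $W''$ abstains for an almost surely positive time.*

*Proof.* We solve a riskless problem with a piecewise linear felicity and then perturb it.

*Step 1: the riskless problem.* Put $\epsilon=\delta-r$ and

$$m(t)=e^{-(\delta+\lambda)t}-e^{-(\delta+\beta)t},\qquad \Phi(t)=\frac1{\delta+\beta}+\int_t^\infty m(t')\,dt'.$$

We have $m(0)=0$ and $m'(0)=\kappa>0$. For small $\epsilon$, there is therefore a time $t_*>0$ such that $m(t_*)=\epsilon\Phi(t_*)$ and $m$ is strictly increasing on $[0,2t_*]$.

Fix $\bar x$ with $\lambda\bar x_1>\beta\bar x_2$. Then $\bar x\in\mathcal K$, and without consumption $w_t=X^1_t-X^2_t$ is positive and strictly decreasing. Let $\bar w$ be its value at time $t_*/2$. Define

$$u^0(x)=\min\{x_1,\ x_2+\bar w,\ M\},$$

where $M$ exceeds all values of $X^1$ on the paths constructed below. Let $V^0$ be the value of (4) for $u^0$, with $\theta=0$ and deterministic plans.

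Consider a plan along which $w_t>\bar w$ before some date $T\le2t_*$, and $w_t<\bar w$ after it. Along this plan, $\nabla u^0=(0,1)$ before $T$ and $\nabla u^0=(1,0)$ after $T$. The marginal gain from a purchase at time $t$ is

$$G(t)=\Phi\big((T-t)^+\big)-pe^{\epsilon t}.$$

Its derivative $m((T-t)^+)-\epsilon pe^{\epsilon t}$ is strictly decreasing, so $G$ is strictly concave. Put

$$Q(T)=\Big(\frac{e^{-(\delta+\lambda)T}}{\delta+\lambda},\ \frac{1-e^{-(\delta+\beta)T}}{\delta+\beta}\Big),\qquad\text{so that}\quad Q(T)\cdot\mathbf 1=\Phi(T).$$

By concavity of $u^0$, the payoff of any pair $(\tilde x,\tilde C)$ exceeds that of $(x,C)$ by at most

$$Q(T)\cdot(\tilde x-x)+\int e^{-\delta t}G(t)\,(d\tilde C_t-dC_t).$$

Hence, if $G\le0$ and $dC$ is carried by $\{G=0\}$, the plan is optimal and $Q(T)$ is a supergradient of $V^0(p,\cdot)$ at $x$.

We apply this, for $x$ near $\bar x$, to two plans. Each consists of a single gulp at a time $t_0$.

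- *The poorer agent.* Let $p$ be near $p'=\Phi(3t_*/4)$, and take $t_0=0$ and $T=\Phi^{-1}(p)$. Then $G(0)=0$ and $G'(0)=m(T)-\epsilon\Phi(T)<0$.
- *The richer agent.* Let $p=p''=\Phi(t_*)e^{-\epsilon t_*/4}$, which is less than $p'$. Take $t_0=t_*/4$ and $T=5t_*/4$. Then $G(t_0)=G'(t_0)=0$ and $G(0)<0$.

In both cases $G\le0$. Without consumption, $w$ would cross $\bar w$ strictly between $t_0$ and $T$. There is therefore a unique strictly positive gulp at $t_0$ that makes $w_T=\bar w$. After the gulp, $w_t$ has the form $c_1e^{-\lambda t}-c_2e^{-\beta t}$ with $c_1,c_2>0$, so it is unimodal. It starts above $\bar w$, and so it crosses $\bar w$ only at $T$. Both plans are thus optimal.

The date $T$ does not depend on $x$. Hence, for $p$ near $p'$ and for $p=p''$, the function $V^0(p,\cdot)$ is affine near $\bar x$ with gradient $Q(T)$. Let $g^0$ and $f^0$ be the corresponding marginal gain and source. Using $Du^0=1$ near $\bar x$, we find

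$$g^0(p'',\bar x)<0,\qquad\text{and near }(p',\bar x),\quad g^0=0,\quad f^0=\epsilon\Phi(T)-m(T)>0. \tag{17}$$

*Step 2: the perturbation.* Let $\theta=1/n$ and $u^n=S^n-S^n(0)$, where

$$S^n(x)=-\frac1n\log\big(e^{-nx_1}+e^{-n(x_2+\bar w)}+e^{-nM}\big).$$

Each $u^n$ satisfies (i) and Assumption B, and $|u^n-u^0|\le(\log3)/n$.

We claim that the corresponding dual values $V^n$ converge uniformly to $V^0$. Deterministic plans have the same cost in every market, which gives the lower bound. For the upper bound, let $Z_t=e^{rt}\psi_t$ and associate with a plan $C$ the deterministic plan $\bar C_t=E[Z_tC_t]$. It has the same cost as $C$, and its stocks are $E[Z_tX_t]$. By Jensen's inequality,

$$E\,u^0(X_t)\le u^0(E[Z_tX_t])+M\,E|Z_t-1|.$$

The discounted integral of the last term tends to zero, which proves the claim.

By concavity, $\nabla_xV^n\to\nabla_xV^0$ at $(p'',\bar x)$ and uniformly near $(p',\bar x)$. Also $Du^n\to1$ uniformly near $\bar x$. By (17), for large $n$ we have $g^n(p'',\bar x)<0$. On a fixed small ball around $(p',\bar x)$, we have $g^n\ge-\eta_n$ with $\eta_n\to0$, and $f^n$ is bounded below by a positive constant independent of $n$.

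*Step 3: the gulp survives.* Suppose that $g^n(p,x)<0$ at a point of the concentric ball of half the radius. Let $\tau$ be the first time that the uncontrolled process reaches $\{g^n=0\}$ or leaves the larger ball. Because the stocks decay, $\tau$ is bounded uniformly in $n$.

Itô's formula for the squared distance from $(p,x)$ shows that the probability of leaving the ball at $\tau$ is at most $KE[\tau]$, with $K$ independent of $n$. There is no consumption before $\tau$, and a jump at $\tau$ ends in $\{g^n=0\}$. Proposition 1(iii) therefore gives

$$g^n(p,x)\ge(\bar c-K\eta_n)\,E[\tau]$$

for a constant $\bar c>0$ independent of $n$. For large $n$ this is a contradiction. Hence $g^n=0$ near $(p',\bar x)$.

Fix such an $n$. For small $c>0$, we have $V^n(p',\bar x+c\mathbf 1)=V^n(p',\bar x)+p'c$. The unique maximizer at $p'$ therefore begins with a gulp. By proposition 1(iii), the maximizer at $p''$ abstains for a positive time.

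Let $W'$ and $W''$ be the costs of these two plans. Each plan is the unique optimum for its own cost. Adding the two optimality inequalities in (4) gives $(p'-p'')(W''-W')\ge0$. Since $p'>p''$ and the plans differ, $W''>W'>0$. ∎

## 7 Concluding Remarks

Under Assumption H and on the cone $\beta y>\lambda z$, the description of the solution used by HH&Z is correct. The value function is a classical solution of Bellman's equation, there is one smooth critical wealth, and optimal consumption is singular. The optimal policy is adapted to the information in the market, and under (16) it lies in their class of admissible controls. Theorem 5 shows that concavity and complementarity alone do not justify this description.

Two questions remain. First, our regularity results do not cover initial states with $\beta y\le\lambda z$, where the inequality $\zeta_1>\zeta_2$ in theorem 1 fails for a proportional scaling of the stocks. Every path leaves this region after a bounded time. Second, theorem 4 excludes cycles in $p^*/u_z$ for Cobb–Douglas felicities, but the passage from marginal utility to wealth is nonlinear. We have not bounded the number of turning points of $W^*/z$ or of $A^*$, and so we do not claim to have refuted the cycles reported for those quantities.
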